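\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\grid}{\mathcal{X}_n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Treewidth Lower Bounds for Assignment-Based Graph Matching
with Random Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two sets of labelled objects can be matched quickly by mapping the labels to a
tree, solving the assignment problem there and evaluating the solution with the
true costs. This procedure is used to approximate the graph edit distance. We
ask how much is gained by replacing the tree with a weighted host graph of
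treewidth $w$, and by taking the best of $2^s$ such hosts. Consider multisets of
$n$ points of the $n\times n$ grid, where $n/s$ is at least a fixed power of
$2w$. We prove that every such family has an instance on which, for each host,
all but a $2^{-s}$ fraction of its optimal assignments are too long by a factor
$1+\Omega(\log(n/s)/(w\log 2w))$. The bound applies to uniformly random and to
worst-case tie-breaking, and it is tight up to the factor $\log 2w$ for
$\log^2 n\le s\le\sqrt n$. In this model a constant ratio needs treewidth
$\Omega(\log n/\log\log n)$, even with $2^{\sqrt n}$ hosts or with a host fitted
to the dataset, while $O(\log n)$ suffices with polynomially many hosts. The
lower bounds carry over to the edit distance of graphs with planar coordinates as
vertex labels.
\end{abstract}

\section{Introduction}
Images, documents and graphs are often compared by finding a correspondence
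between their parts. For graphs, a common heuristic assigns the vertices of one
graph to those of the other and reports the cost of the induced edit
path~\cite{Riesen}. Kriege, Giscard, Bause and Wilson~\cite{Kriege} made this
heuristic run in linear time by using assignment costs given by a tree. For
continuous vertex labels, they obtain the tree by clustering the labels of the
whole dataset. On graphs labelled with planar coordinates they observed a loss of
accuracy, which they attribute to the distortion of the tree metric.

There are three natural ways to reduce this loss. The tree can be fitted more
carefully to the data. Many trees can be tried for each pair of graphs, keeping
the cheapest edit path. Finally, the tree can be replaced by a \emph{host} graph
of small treewidth, on which flow problems are still solvable in nearly linear
time~\cite{Dong}. We study what these changes can achieve together.

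Most of the relevant work concerns the earth mover's distance. Random trees were
used to approximate it by Charikar~\cite{Charikar} and by Indyk and
Thaper~\cite{Indyk}. The \emph{Flowtree} method of Backurs et al.~\cite{Backurs}
computes a matching on a random quadtree and, like~\cite{Kriege}, evaluates it
with the true costs. Chen et al.~\cite{Chen} showed that this gives an
$\tilde O(\log n)$-approximation for $n$ points in $\ell_1$ of any dimension.
Adding portals to the quadtree, as done by Arora~\cite{Arora} and
Talwar~\cite{Talwar}, lowers the distortion at the price of a larger treewidth.

Lower bounds are known for distortion. Spanning trees of the grid have
logarithmic average stretch~\cite{Alon}. Carroll and Goel~\cite{Carroll} proved
that embedding planar graphs with constant expected distortion requires hosts of
logarithmic treewidth, see~\cite{Chang} for upper bounds. The $\ell_1$ distortion
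of the earth mover's distance on the $n\times n$ grid was shown to be
$\Omega(\sqrt{\log n})$ by Naor and Schechtman~\cite{Naor}, and recently to be
$\Theta(\log n)$~\cite{GO,GORY}. These results do not answer our question,
because the distances of the host are discarded once the assignment is found.
For example, a path with arbitrary positive weights yields exact assignments for
points on a line, however large its distortion. Nor do distortion bounds survive
the choice among several hosts: two trees suffice to preserve every planar
distance up to a constant factor in one of them~\cite{Bikeev}.

\subsubsection*{Our contribution}
We bound the true cost of the assignment itself. For multisets of $n$ points of
the $n\times n$ grid and $n/s$ at least a fixed power of $2w$, we show that the
best of any $2^s$ hosts of treewidth $w$ has approximation ratio at least
\begin{equation}\label{eq:main}
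 1+\Omega\left(\frac{\log(n/s)}{w\log 2w}\right).
\end{equation}
The hosts may have arbitrary weights and additional nodes, and they need not
dominate the Euclidean distance. We are not aware of an earlier lower bound for
this procedure in terms of the treewidth or the number of hosts. Together with an
upper bound based on portals, we obtain that
(i)~for $\log^2n\le s\le\sqrt n$, the treewidth needed for any fixed ratio
greater than one lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$;
(ii)~for fixed treewidth and $\log^2 n\le s\le n/\log n$, the best ratio is
$\Theta(\log(n/s))$; and
(iii)~there is a dataset of polynomially many pairs of graphs such that every
host of treewidth $w$ incurs the loss~\eqref{eq:main}, with
$s=\lceil\sqrt n\rceil$, on almost all pairs.

The lower bounds make two assumptions. First, the node to which an object is
mapped depends only on its label, as in the clustering approach
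of~\cite{Kriege}. Second, ties are broken uniformly at random or adversarially.
More precisely, \eqref{eq:main} holds for all but a $2^{-s}$ fraction of the
assignments that are optimal in the host. Some assumption on ties is necessary,
since every assignment is optimal in a host with a single node. Our bounds limit
this procedure only; other algorithms approximate planar matching arbitrarily
well in nearly linear time~\cite{Sharathkumar}.

\section{Fundamentals}
We fix our model and state the standard results that we use. Logarithms are to
base two.

\subsection{Graph theory}
A \emph{tree decomposition} of a graph is a tree of node sets, called bags, such
that every edge lies in a bag and the bags containing any given node form a
non-empty subtree. The \emph{treewidth} is the least $w$ for which there is such
a decomposition with bags of size at most $w+1$. If $H$ has treewidth at most
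$w$, then for every probability measure on $V(H)$ there is a set $Z$ of at most
$w+1$ nodes such that each component of $H-Z$ has measure at most
$1/2$~\cite[Ch.~7]{Cygan}. We always assume $w\ge1$.

\subsection{The assignment problem}
Let $\grid=\{0,\dots,n-1\}^2$. An \emph{instance} consists of two disjoint sets
$A$ and $B$ of $n$ objects each, where every object has a label in $\grid$.
Labels may repeat, and we write an object for its label when no confusion arises.
An \emph{assignment} $M$ is a bijection between $A$ and $B$. Its \emph{length} is
$\norm{M}=\sum_{(a,b)\in M}\norm{a-b}_2$, and $D(A,B)$ is the minimum length.

A \emph{host} is a finite connected graph $H$ with non-negative edge weights,
together with a map $\varphi:\grid\to V(H)$. We write $d_H(x,y)$ for the shortest
path distance between $\varphi(x)$ and $\varphi(y)$. An assignment is
\emph{$H$-optimal} if it minimises $\sum_{(a,b)\in M}d_H(a,b)$. We may attach a
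new leaf for every label by an edge of weight zero. This preserves $d_H$ and the
bound $w$ on the treewidth. Hence we assume that $\varphi$ is injective and
identify labels with their nodes.

On a tree with positive weights, the algorithm of~\cite{Kriege} repeatedly pairs
as many objects as possible at a leaf and passes the others on. If it picks the
objects uniformly at random, its output is uniform among the optimal assignments.
Indeed, for a fixed order of the leaves, each optimal assignment arises from
exactly one sequence of pairings, and the number of possible pairings at a node
does not depend on earlier choices.

\subsection{The graph edit distance}\label{sec:ged}
The \emph{graph edit distance} is the least total cost of substitutions,
insertions and deletions that turn one graph into another. As in the experiments
of~\cite{Kriege}, substituting a vertex costs the Euclidean distance between the
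labels, and inserting or deleting one costs $\tau$. We view $A$ and $B$ as graphs
without edges and take $\tau\ge n$. Any other positive $\tau$ is obtained by
scaling the grid. A deletion and an insertion together then cost more than any
substitution. Thus the edit distance is $D(A,B)$, and the edit path induced by
$M$ costs $\norm{M}$.

\subsection{Probabilistic tools}
If $\xi_1,\dots,\xi_q$ are independent and non-negative, their sum $\xi$
satisfies, for $y>0$~\cite{Maurer},
\begin{equation}\label{eq:tail}
 \Pr[\xi\le\E\xi-y]\le\exp\Bigl(-\frac{y^2}{2\sum_l\E\xi_l^2}\Bigr).
\end{equation}
For independent uniform signs $\epsilon_l$ and reals $x_l$ with
$\sigma^2=\sum_l x_l^2$, the fourth moment of $\sum_l\epsilon_lx_l$ is at most
$3\sigma^4$. The Paley--Zygmund inequality therefore gives
\begin{equation}\label{eq:pz}
 \Pr\Bigl[\bigl|\textstyle\sum_l\epsilon_lx_l\bigr|\ge\sigma/2\Bigr]\ge 3/16.
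\end{equation}
The \emph{Mecke formula}~\cite[Ch.~4]{Last} states that for a Poisson process
$\Pi$ with finite intensity measure $\nu$ and measurable $\psi\ge0$,
\[
 \E\sum_{y\in\Pi}\psi(y,\Pi-y)=\int\E\,\psi(y,\Pi)\,d\nu(y),
\]
where $\Pi-y$ is $\Pi$ with one copy of $y$ removed.

\section{Optimal assignments in hosts of small treewidth}
We first show that if many groups of objects send pairs through a few nodes, then
almost all optimal assignments mix these groups. We then construct random
instances in which this happens to distant groups on many scales at once,
whatever the host. Adding up the losses of separate scales is familiar from
distortion bounds~\cite{Alon,Carroll}, and random multiscale measures are used
for the earth mover's distance in~\cite{GORY}.

\subsection{Structural results}
A node set $Z$ \emph{separates} a set $S$ of labels if for all labels $x\in S$
and $y\notin S$ there is a $z\in Z$ with $d_H(x,y)=d_H(x,z)+d_H(z,y)$.

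\begin{lemma}\label{lem:sep}
Let $H$ have treewidth at most $w$, and let $\pi$ be a probability measure on
$\grid$ that gives each label mass at most $1/(4w+4)$. There is a set
$S\subseteq\grid$ with $1/4\le\pi(S)\le1/2$ that is separated by at most $w+1$
nodes.
\end{lemma}
\begin{proof}
Choose $Z$ with $|Z|\le w+1$ such that all components of $H-Z$ have mass at most
$1/2$. Together they have mass at least $3/4$. If one has mass at least $1/4$,
take its labels. Otherwise, collect components until their mass first reaches
$1/4$. Every path leaving the chosen components meets $Z$.
\end{proof}

A \emph{group} is a set $C$ of objects with $|C\cap A|=|C\cap B|$. Its
\emph{flux} with respect to $S$ is the number of objects of $C\cap A$ with label
in $S$, minus the number of objects of $C\cap B$ with label in $S$. A pair
$(a,b)\in A\times B$ \emph{leaves} $C$ if $a\in C$ and $b\notin C$. The next
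proof uses the switching method from the theory of random
graphs~\cite{Wormald}.

\begin{lemma}\label{lem:switch}
Let $W$ and $t$ be positive integers and $Z$ a set of at most $W$ nodes. Let
$C_1,C_2,\dots$ be disjoint groups, and let $f_i$ be the flux of $C_i$ with
respect to a set $S_i$ separated by $Z$. Suppose that
\[
 F:=\sum_i\min\{|f_i|,t\}\ge10\,Wt.
\]
Then, in all but at most a $2^{-F/8}$ fraction of the $H$-optimal assignments,
more than $F/4$ pairs leave one of the groups.
\end{lemma}
\begin{proof}
Put $y_i=\min\{|f_i|,t\}$. For an assignment $M$, let $\ell_i(M)$ be the number
of pairs leaving $C_i$, and let $\ell(M)=\sum_i\ell_i(M)$. Exactly $\ell_i(M)$
objects of $C_i\cap A$ and equally many of $C_i\cap B$ are matched outside $C_i$.
Their total contribution to $f_i$ is at most $\ell_i(M)$ in absolute value. Hence
at least $y_i-\ell_i(M)$ pairs lie inside $C_i$ and have exactly one end with
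label in $S_i$.

Let $M$ be $H$-optimal with $\ell(M)\le F/2$. Select exactly
$\max\{y_i-\ell_i(M),0\}$ such pairs from each group, and let $J\ge F/2$ be their
total number. Associate with each selected pair $(a,b)$ one node $z\in Z$ with
$d_H(a,b)=d_H(a,z)+d_H(z,b)$. A \emph{switch} takes two selected pairs $(a,b)$
and $(a',b')$ from different groups with the same node $z$, and replaces them by
$(a,b')$ and $(a',b)$. The result is $H$-optimal by the triangle inequality
through $z$, and $\ell$ increases by exactly two. By the Cauchy--Schwarz
inequality, at least $J^2/W$ ordered couples of selected pairs share their node.
At most $Jt$ ordered couples share their group. So the number of switches
applicable to $M$ is at least
\[
 \frac J2\Bigl(\frac JW-t\Bigr)\ge\frac F4\Bigl(\frac F{2W}-t\Bigr)\ge Ft.
\]

Conversely, consider the switches that produce a given assignment $M'$. If a
switch applied to $M$ involves $C_i$, then $\ell_i(M)\le y_i-1$ and so
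$\ell_i(M')\le y_i$. The switch and $M$ are determined by one object of
$C_i\cap A$ and one of $C_i\cap B$, both matched outside $C_i$ in $M'$. Since
every switch involves two groups, at most $\frac12\sum_iy_i^2\le Ft/2$ switches
produce $M'$.

Let $o_\ell$ be the number of $H$-optimal assignments with $\ell(M)=\ell$. Double
counting gives $o_{\ell+2}\ge2o_\ell$ for $\ell\le F/2$. With
$h=\lceil F/8\rceil$ we obtain $o_\ell\le2^{-h}o_{\ell+2h}$ for all
$\ell\le F/4$. Summing over these $\ell$ proves the claim.
\end{proof}

The truncation at $t$ matters. A large flux in a single group forces nothing,
because its pairs can be exchanged within that group.

\subsection{Constructing random clusters}
We use a Poisson variant of Mandelbrot's random cascades~\cite{Mandelbrot}. Let
\[
 L=2^{15}w,\qquad K=2^{16}L,\qquad r_j=K^j,
\]
and $Q_j=\{0,\dots,r_j-1\}^2$. Put $m_1=K$ and $m_j=KL$ for $j\ge2$. A
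\emph{cluster of level $0$} at position $x\in\mathbb Z^2$ is a single \emph{site}
at $x$. A \emph{cluster of level $j\ge1$} at $x$ has a Poisson number of
children with mean $m_j$. They are independent clusters of level $j-1$ at
positions $x+u$, where the offsets $u$ are independent and uniform in $Q_j$.

Given a \emph{direction} $v\in\{(1,0),(0,1)\}$, each site $y$ contributes an
object of $A$ with label $y$ and an object of $B$ with label $y+v$. A cluster of
level $j$ at $x$ thus becomes a group with labels in $x+[0,2r_j)^2$. Its expected
number of sites is $N_j=m_1\cdots m_j$. We set $t_j=N_j/r_j$, so that $t_0=1$ and
$t_j=L^{j-1}$ for $j\ge1$.

For the rest of this subsection, fix an arbitrary set $S\subseteq\mathbb Z^2$.
Let $f_j^v(x)$ be the flux of a random cluster of level $j$ at $x$ with direction
$v$, and let
\[
 \beta_j^v(x)=\E\min\{|f_j^v(x)|/t_j,\,1\},\qquad
 \beta_j=\textstyle\sum_v\beta_j^v.
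\]
For a function $g$ on $\mathbb Z^2$, let $P_jg(x)$ be the average of $g$ over
$x+Q_j$, and let $\partial_vg(x)=g(x)-g(x+v)$. Let $g_0$ be the indicator of $S$
and $g_j=P_jg_{j-1}$. Then
\begin{equation}\label{eq:mean}
 \E f_j^v(x)=N_j\,\partial_vg_j(x),\qquad|\partial_vg_j(x)|\le1/r_j.
\end{equation}
The equation follows by induction and the inequality by telescoping. So the mean
flux is at most $t_j$ in absolute value. We show that it cannot be due only to
rare large values, with a constant that does not depend on the number of levels.

\begin{lemma}\label{lem:mean}
For all $j\ge0$ and both directions $v$, we have
$r_j|\partial_vg_j|\le16\,\beta_j^v$ pointwise.
\end{lemma}
\begin{proof}
Fix $j$ and $v$, and let $\theta=1/(4t_j)$. For $0\le h\le j$ define
\[
 \chi_h(x)=\E\exp(\mathrm i\theta f_h^v(x)),\qquad
 \mu_h(x)=\theta\,\E f_h^v(x).
\]
By~\eqref{eq:mean} we have $|\mu_h|\le\delta_h:=\theta t_h\le1/4$. Let
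$\kappa_h=1+\delta_1+\dots+\delta_h\le3/2$. We prove by induction that
\begin{equation}\label{eq:inv}
 |\im\chi_h-\mu_h|\le\kappa_h(1-\re\chi_h).
\end{equation}
For $h=0$ the flux is a constant in $\{-1,0,1\}$, and~\eqref{eq:inv} follows from
\begin{equation}\label{eq:sin}
 |y-\sin y|\le1-\cos y\qquad\text{for }|y|\le\pi/2.
\end{equation}
For $h\ge1$ the flux is a Poisson sum, so $\chi_h=e^{-R+\mathrm iI}$ with
\[
 R=m_hP_h(1-\re\chi_{h-1})\ge0,\quad I=m_hP_h\im\chi_{h-1}.
\]
As $\mu_h=m_hP_h\mu_{h-1}$, the induction hypothesis gives
$|I-\mu_h|\le\kappa_{h-1}R$. Moreover,
\[
 |\sin I-\mu_h|\le|I-\mu_h|+1-\cos I.
\]
For $|I|\le\pi/2$ this follows from~\eqref{eq:sin}. Otherwise the left side is at
most $5/4<\pi/2-1/4\le|I-\mu_h|$. Using $Re^{-R}\le1-e^{-R}$, we obtain
\begin{align*}
 &|e^{-R}\sin I-\mu_h|\\
 &\quad\le e^{-R}(\kappa_{h-1}R+1-\cos I)+\delta_h(1-e^{-R})\\
 &\quad\le\kappa_h(1-e^{-R})+e^{-R}(1-\cos I)\\
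 &\quad\le\kappa_h(1-e^{-R}\cos I),
\end{align*}
which is~\eqref{eq:inv}. For $h=j$ it follows that
\begin{align*}
 |\mu_j|&\le|\im\chi_j|+\tfrac32(1-\re\chi_j)\le2\,|1-\chi_j|\\
 &\le2\,\E\min\{\theta|f_j^v|,2\}\le4\beta_j^v.
\end{align*}
Finally, $\mu_j=r_j\,\partial_vg_j/4$ by~\eqref{eq:mean}.
\end{proof}

An irregular set $S$ may have mean flux zero on the large scales. In that case we
use the fluctuations inherited from smaller scales. The proof is the usual
symmetrisation behind the Marcinkiewicz--Zygmund inequality.

\begin{lemma}\label{lem:growth}
For all $j\ge1$, we have $\beta_j\ge\min\{1/100,\,2P_j\beta_{j-1}\}$ pointwise.
\end{lemma}
\begin{proof}
Fix $x$ and $v$. Write $m=m_j$, $p=P_j\beta_{j-1}^v(x)$ and
$\psi(y)=\min\{|y|/t_j,1\}$. The difference of two independent copies of
$f_j^v(x)$ is distributed as $\sum_{l\le T}\epsilon_lY_l$. Here $T$ is Poisson
with mean $2m$, the $\epsilon_l$ are uniform signs, each $Y_l$ is the flux of a
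random child, and all are independent. Let $\sigma^2=\sum_{l\le T}Y_l^2$. Since
$\psi$ is subadditive, \eqref{eq:pz} yields
\[
 2\beta_j^v(x)\ge\E\,\psi\Bigl(\sum_{l\le T}\epsilon_lY_l\Bigr)
 \ge\frac3{32}\,\E\,\psi(\sigma).
\]
By Chebyshev's inequality, $T\ge m$ with probability at least $1/2$. In this case
the Cauchy--Schwarz inequality gives $\sigma/t_j\ge\xi_1+\dots+\xi_m$, where
\[
 \xi_l=\frac{\min\{|Y_l|,t_{j-1}\}}{t_j\sqrt m}\in[0,1].
\]
As $t_j=t_{j-1}m/K$ and $m\le2^{-16}K^2$, the expectations of these $m$ variables
sum to $pK/\sqrt m\ge256p$. Therefore
\begin{align*}
 \E\min\Bigl\{\sum_{l\le m}\xi_l,1\Bigr\}&\ge1-\prod_{l\le m}(1-\E\xi_l)\\
 &\ge1-e^{-256p}\ge\tfrac12\min\{1,256p\}.
\end{align*}
It follows that
$\beta_j^v(x)\ge\frac3{256}\min\{1,256p\}\ge\min\{1/100,2p\}$. Adding the bounds
for the two directions proves the claim.
\end{proof}

Together, the two lemmas show that every balanced set causes flux in many
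children of a cluster.

\begin{lemma}\label{lem:flux}
If $j\ge1$ and $1/4\le g_j(x)\le1/2$, then $P_j\beta_{j-1}(x)\ge1/(100K)$.
\end{lemma}
\begin{proof}
Let $V_j=g_j(1-g_j)$, and let $u,u'$ be independent and uniform in $Q_j$. Then
\[
 V_j(x)=P_jV_{j-1}(x)+\Var g_{j-1}(x+u).
\]
Since $0\le g_{j-1}\le1$, the variance is at most
$\frac12\E|g_{j-1}(x+u)-g_{j-1}(x+u')|$. Move from $u$ to $u'$ first along a row
and then along a column of $Q_j$. Both the row and the column are uniformly
distributed. Bounding each change by the total variation along that line, we see
that the variance is at most $\frac{r_j}2\sum_vP_j|\partial_vg_{j-1}|(x)$. By
Lemma~\ref{lem:mean}, at every point
\[
 V_j\le P_jV_{j-1}+8K\,P_j\beta_{j-1}.
\]
We claim that $V_j\le8K\beta_j$ everywhere. This is clear for $V_0=0$. If it
holds for $j-1$, then
\begin{equation}\label{eq:var}
 V_j\le16K\,P_j\beta_{j-1}.
\end{equation}
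Also $V_j\le1/4\le8K/100$, so Lemma~\ref{lem:growth} gives the claim for $j$.
Thus~\eqref{eq:var} holds for all $j\ge1$. At the given point $V_j(x)\ge3/16$,
and the result follows.
\end{proof}

\subsection{Constructing a hard instance}
Let $s\ge1$ be an integer and $n\ge s(2w)^{c_2}$, where $c_2=93\cdot2^{18}$. We
make no attempt to optimise constants. Let $k$ be the largest integer with
$sK^{3k}\le n$. Since $K\le(2w)^{31}$, we have $k\ge2^{18}$. Put
\[
 q=(1600K)^2(s+k),\qquad\bar n=qN_k.
\]
From $N_k\le K^{2k}$ and $2q\le sK^k$ we get $2\bar n\le n$.

For $l=1,\dots,q$, place a cluster of level $k$ at $(3lr_k,0)$ and give it a
uniformly random direction, all independently. We call these clusters
\emph{blocks}. Their labels lie in $\grid$, because $(3q+2)r_k\le\bar n$. Each
block is more than $r_k$ away from the other blocks and from the origin. The
expected number of clusters of level $j$ in a block is $n_j=N_k/N_j$.

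We will compute sums over the clusters of level $j$ in a block by applying the
Mecke formula at the levels $k,\dots,j+1$. This amounts to fixing the positions
of one cluster and of its ancestors. The contents of this cluster then have their
original distribution. Independently, the other children of each ancestor form a
Poisson process with the original distribution. The ancestor of level $h$
contributes on average $N_h/N_j$ clusters of level $j$ through its other
children, and each lands on a given point with probability at most $r_h^{-2}$.
So the expected number of other clusters of level $j$ at any given point is at
most
\begin{equation}\label{eq:palm}
 \sum_{h>j}\frac{N_h}{N_jr_h^2}\le\frac{2m_{j+1}}{r_{j+1}^2}=
 \begin{cases}2/K&\text{if }j=0,\\2^{-15}r_j^{-2}&\text{if }j\ge1.\end{cases}
\end{equation}

Call the outcome \emph{regular} if (i)~for every $0\le j\le k$ the blocks contain
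at most $2qn_j$ clusters of level $j$ in total, and (ii)~at most $8\bar n/K$ of
their objects in $A$ have the same label as one of their objects in $B$. This
event does not depend on a host.

\begin{lemma}\label{lem:regular}
The number of clusters of level $j$ in a block has variance at most $n_j^2$. The
outcome is regular with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $U_j$ be this number. Given $U_{j+1}$, it is Poisson with mean
$m_{j+1}U_{j+1}$. Hence
\[
 \frac{\Var U_j}{n_j^2}=\frac1{n_j}+\frac{\Var U_{j+1}}{n_{j+1}^2}
 =\sum_{h=j}^{k-1}\frac1{n_h}\le1.
\]
By Chebyshev's inequality, (i) fails with probability at most $(k+1)/q\le1/4$.
By~\eqref{eq:palm} with $j=0$, the count in (ii) has expectation at most
$2\bar n/K$. So (ii) fails with probability at most $1/4$.
\end{proof}

Now fix a host of treewidth at most $w$. For each $j\ge2$ and each possible
position $x$ of a cluster of level $j$, consider the distribution of
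$x+u_j+\dots+u_1$, where the $u_h$ are independent and uniform in $Q_h$. It gives
each label mass at most $K^{-2}$. Lemma~\ref{lem:sep} provides a set $S_{j,x}$,
separated by at most $w+1$ nodes, for which $1/4\le g_j(x)\le1/2$. We fix these
sets before sampling the blocks. The flux $f_C$ of a cluster $C$ is taken with
respect to the set chosen for the level and position of its parent.

A cluster of level $j$ is \emph{isolated} if no other cluster of that level in
its block has its position within $\ell_\infty$-distance $3r_j$ of the position
of the cluster. For $1\le j<k$, let $F_j$ be the sum of $\min\{|f_C|,t_j\}$ over
all isolated clusters $C$ of level $j$.

\begin{lemma}\label{lem:total}
For $1\le j<k$, with probability at least $1-e^{-s-k}$,
\begin{equation}\label{eq:total}
 F_j\ge\frac{qn_jt_j}{800K}=\frac{\bar n}{800Kr_j}.
\end{equation}
\end{lemma}
\begin{proof}
Consider a cluster of level $j+1$ at $x$. Its direction is uniform, so by
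Lemma~\ref{lem:flux} the expected sum of $\min\{|f_C|,t_j\}$ over its children is
\[
 \tfrac12\,m_{j+1}t_j\,P_{j+1}\beta_j(x)\ge\frac{m_{j+1}t_j}{200K}.
\]
The expected sum over a block is thus at least $n_jt_j/(200K)$. Fix the positions
of a cluster and its ancestors as above. By~\eqref{eq:palm}, the cluster fails to
be isolated with probability at most $(6r_j+1)^2\,2^{-15}r_j^{-2}<1/2$, and this
event is independent of its flux. Each block therefore contributes at least
$n_jt_j/(400K)$ to $F_j$ in expectation.

The contributions of the blocks are independent. Each is at most $t_jU_j$, so its
second moment is at most $2n_j^2t_j^2$ by Lemma~\ref{lem:regular}.
By~\eqref{eq:tail}, inequality~\eqref{eq:total} fails with probability at most
$\exp(-q/(1600K)^2)=e^{-s-k}$.
\end{proof}

We say that an instance is \emph{$(\eta,s)$-hard} for $H$ if all but at most a
$2^{-s}$ fraction of its $H$-optimal assignments $M$ satisfy
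$\norm M>(1+\eta)D(A,B)$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,c_2>0$ with the following property. Let
$w,s\ge1$ and $n\ge s(2w)^{c_2}$ be integers, and let
\[
 \eta=c_1\frac{\log(n/s)}{w\log2w}.
\]
There is a random instance on $\grid$ which, for every fixed host of treewidth at
most $w$, is $(\eta,s)$-hard with probability greater than $1-2^{-s}$. In
particular, for every family of at most $2^s$ such hosts, some instance is
$(\eta,s)$-hard for all of them.
\end{theorem}
\begin{proof}
Sample the blocks conditioned on the outcome being regular, and let
$n'\le2\bar n\le n$ be the number of sites. Add $n-n'$ objects with label $(0,0)$
to both $A$ and $B$. Matching the two objects of each site, and the added objects
among themselves, shows that $D(A,B)\le n'$.

Fix a host $H$. By Lemmas~\ref{lem:regular} and~\ref{lem:total},
inequality~\eqref{eq:total} holds for all $1\le j<k$, except with probability at
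most $2ke^{-s-k}<2^{-s}$. We show that the instance is hard in this case.

Apply Lemma~\ref{lem:switch} to the isolated clusters of level $j$ with $t=t_j$,
where $Z$ is the union of the separating sets of their parents. By regularity we
may take $W=4wqn_{j+1}=4wqn_j/(KL)$. Then
\[
 10\,Wt_j=\frac{40}{2^{15}}\cdot\frac{qn_jt_j}{K}\le F_j,
\]
as required. Moreover, $F_j\ge q/800\ge8(s+k)$. Every pair that leaves an
isolated cluster of level $j$ is longer than $r_j$. Hence all but a fraction
$k2^{-s-k}\le2^{-s}$ of the $H$-optimal assignments have, simultaneously for all
$1\le j<k$, more than $\bar n/(3200Kr_j)$ pairs longer than $r_j$.

Let $M$ be such an assignment. A pair of length $y>0$ has $y\ge1$, and therefore
\[
 y\ge1+\sum_{j\ge1:\,r_j<y}(r_j-r_{j-1})\ge1+\sum_{j\ge1:\,r_j<y}\frac{r_j}2.
\]
By regularity, at least $n'-8\bar n/K$ pairs have positive length. Summing over
the pairs and using $k\ge2^{18}$, we obtain
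\[
 \norm M>n'-\frac{8\bar n}K+\frac{(k-1)\bar n}{6400K}
 \ge n'+\frac{k\bar n}{10^4K}.
\]
Since $D(A,B)\le n'\le2\bar n$, the right side is at least
$(1+k/(2\cdot10^4K))D(A,B)$. It remains to note that $K=2^{31}w$ and
$k\ge\log(n/s)/(186\log2w)$. The statement on families follows by a union bound.
\end{proof}

\section{Approximating assignments with portals}
We show that Theorem~\ref{thm:lower} is nearly tight. The first part of the
following theorem is the portal construction of Arora~\cite{Arora}, viewed as an
embedding as in~\cite{Talwar}. We include its proof because the second part
builds on it. There the choice of the host is used to remove the largest scales.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $w\ge1$ and $1\le p\le n$. In each of the following cases there is a
family of hosts of treewidth at most $w$ such that, for every instance on
$\grid$, all optimal assignments of some member have length at most
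$\alpha D(A,B)$:
\begin{enumerate}
 \item[(i)] $n^{O(1)}$ hosts and $\alpha=1+O(\log(n)/w)$,
 \item[(ii)] $n^{O(p)}$ hosts and $\alpha=O(1+\log(2n/p)/w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose integers $0\le i_0\le i_1$ and a shift $u\in\{0,\dots,2^{i_1}-1\}^2$. For
$i_0\le i\le i_1$, tile the plane by squares of side $2^i$ with a corner at
$u+(\frac12,\frac12)$. The squares containing a label are the \emph{$i$-cells}.
Give each $i$-cell its own $\lceil w/2\rceil$ nodes, called portals. Place them
in the cell so that every point on its four sides and two median lines is within
$O(2^i/w)$ of a portal. Join each label to all portals of its $i_0$-cell, and all
portals of a cell to all portals of its parent cell. Designate one portal of each
$i_1$-cell as its root, and join the roots by a spanning tree.

The portals of a cell and its parent form a bag of size at most $w+1$. The same
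holds for a label with the portals of its cell, and for two adjacent roots. So
the treewidth is at most $w$. We weight each edge by its Euclidean length. Then
$d_H$ dominates the Euclidean distance, and it suffices to find one assignment of
cost at most $\alpha D$ under $d_H$, where $D=D(A,B)$. This is trivial for $D=0$,
so assume $D\ge1$.

Let $a\ne b$ be labels in the same $i_1$-cell, and let $i$ be the least level at
which they share a cell. If $i=i_0$, then $i_0>0$ and $d_H(a,b)=O(2^{i_0})$.
Otherwise the segment from $a$ to $b$ leaves the cells of $a$ of levels
$i_0,\dots,i-1$, the last one on a median of the common $i$-cell. It then enters
the cells of $b$ of levels $i-1,\dots,i_0$. Following the portals of these cells
nearest to the crossing points gives
\[
 d_H(a,b)\le\norm{a-b}_2+O(2^i/w).
\]
We call the last term the detour. A uniform shift puts $a$ and $b$ in different
$i$-cells with probability at most $\sqrt2\,\norm{a-b}_2/2^i$. Let $M^*$ be an
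assignment of length $D$. By Markov's inequality, with probability at least $3/4$
the detours of its pairs sum to $O((i_1-i_0)D/w)$.

For (i), take $i_0=0$ and $i_1=\lceil\log8n\rceil$. With probability at least
$3/4$ there is only one $i_1$-cell. Hence one of the $O(n^2)$ shifts has both
properties.

For (ii), take $i_0=\max\{0,\lfloor\log(D/n)\rfloor\}$ and
$i_1=\max\{0,\lceil\log(D/p)\rceil\}$, so that $i_1-i_0\le\log(n/p)+2$. The pairs
of $M^*$ inside $i_0$-cells cost $O(D)$ in total. With probability at least
$3/4$, at most $6D/2^{i_1}\le6p$ pairs of $M^*$ join different $i_1$-cells. Fix a
shift with both properties. Move the objects of these pairs to the roots of their
cells, at a total cost of $O(D)$ in $H$, and match as many as possible at each
root. What remains is a Euclidean transportation problem between disjoint sets of
roots, of value $O(D)$. A basic optimal solution is integral and is supported on
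a forest with at most $6p$ edges. Extend this forest by a fixed rule to the
spanning tree on the roots. This gives an assignment of the required cost. The
host is determined by $i_0$, $i_1$, the shift and the forest. As $D\le2n^2$,
there are $n^{O(p)}$ possibilities.
\end{proof}

Let $\rho(n,w,s)$ be the infimum of the ratios $\alpha$ that can be achieved, in
the sense of Theorem~\ref{thm:upper}, by at most $2^s$ hosts of treewidth at most
$w$.

\begin{corollary}\label{cor:tradeoff}
There is a constant $\gamma>0$ such that the following holds for large $n$.
\begin{enumerate}
 \item[(i)] If $\log^2n\le s\le\sqrt n$ and $w\le n^\gamma$, then
 \[
  \Omega\Bigl(\frac{\log n}{w\log2w}\Bigr)\le\rho(n,w,s)-1\le
  O\Bigl(\frac{\log n}w\Bigr).
 \]
 \item[(ii)] If $w$ is fixed and $\log^2n\le s\le n/\log n$, then
 $\rho(n,w,s)=\Theta(\log(n/s))$.
\end{enumerate}
\end{corollary}
\begin{proof}
With $\gamma=1/(3c_2)$, the condition of Theorem~\ref{thm:lower} holds in both
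cases for large $n$, which gives the lower bounds. The upper bounds follow from
Theorem~\ref{thm:upper}. In (ii) we take $p=\Theta(s/\log n)$ and use
$\log\log n\le\log(n/s)$.
\end{proof}

By (i), in this range of $s$ the least treewidth that achieves a fixed ratio
$\alpha>1$ is $\Omega(\log n/\log\log n)$ and $O(\log n)$.

\section{Limits of approximating the graph edit distance}
By Section~\ref{sec:ged}, Theorem~\ref{thm:lower} bounds the cost of the induced
edit paths for graphs with planar labels. Combining the host with
Weisfeiler--Lehman colours does not avoid the bound, since in a graph without
edges these colours are determined by the labels. The upper bounds, in contrast,
concern only the vertex substitution costs and not the costs of editing edges.

The tree in~\cite{Kriege} is computed from the dataset, so it is not independent
of the graphs being compared. The lower bound persists in this setting.

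\begin{theorem}\label{thm:dataset}
Let $s=\lceil\sqrt n\rceil$, and let $n$, $w$ and $\eta$ be as in
Theorem~\ref{thm:lower}. There is a list of $n^6$ pairs of graphs, each graph
with $n$ vertices labelled by $\grid$, such that the following holds for every
host $H$ of treewidth at most $w$. For all but at most a $2/\sqrt n$ fraction of
the pairs, a uniformly random $H$-optimal assignment induces, with probability at
least $1-2^{-\sqrt n}$, an edit path that costs more than $1+\eta$ times the edit
distance.
\end{theorem}
\begin{proof}
Call two hosts equivalent if they have the same optimal assignments on every
instance. The cost of an assignment is given by a sequence of $n$ pairs of
labels. The class of a host is therefore determined by the signs of at most
$n^{8n}$ linear forms in the $n^4$ values $d_H(x,y)$. Any $h$ linear forms on
$\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$ sign patterns.
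Since $n\ge2^{c_2}$, there are fewer than $2^{n^6}$ classes.

Draw $n^6$ independent instances from Theorem~\ref{thm:lower}. For a fixed host
of treewidth at most $w$, the probability that at least $2n^6/s$ of them are not
$(\eta,s)$-hard is at most $2^{n^6}(2^{-s})^{2n^6/s}=2^{-n^6}$. By a union bound
over the classes that contain such a host, some list works for all of them. We
view its instances as pairs of graphs as in Section~\ref{sec:ged}.
\end{proof}

\section{Conclusion}
For planar labels and random or worst-case tie-breaking, we have determined up to
a factor $\log2w$ how the error of assignments computed in a host decreases with
its treewidth $w$, in the range of Corollary~\ref{cor:tradeoff}. With bounded
treewidth the loss remains logarithmic, even if the host is fitted to the dataset
or is the best of $2^{\sqrt n}$ candidates. The constants in our proof are very
large, so the results do not predict the accuracy on small benchmark graphs.

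Three questions remain open. The first is whether the factor $\log2w$ can be
removed. The second concerns deterministic tie-breaking, such as processing the
objects in a fixed list order. Such a rule could select one of the exponentially
rare good assignments and is not covered by our bounds. The third is whether the
required treewidth grows with the dimension of the labels, as it does in the
portal construction.

\end{document}
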